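# Data-driven Prediction of Integrable Dynamics by Exactly-Symplectic Maps: The Sharp Smoothness Threshold for Linear Error Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

A generating function neural network (GFNN) predicts a Hamiltonian time series by iterating a learned, exactly symplectic map. Chen and Tao proved that for integrable latent dynamics its error after $n$ steps is $O(n\varepsilon)$. They require that the network be analytic, that it be $\varepsilon$-accurate on a complex domain, and that the orbit start near a Diophantine torus. We remove all three conditions and determine how much accuracy the linear law needs.

With $d$ degrees of freedom, accuracy in the real Sobolev norm $H^r$, $r>d/2+2$, gives error at most $\lambda n\varepsilon$ until this bound reaches $1$. For large $\lambda$ this holds for most initial conditions of any analytic integrable system. If the frequency map has constant rank, the exceptional volume is $O(1/\lambda)$, which is optimal. On polynomially long horizons the threshold is exactly $r=d/2+1$: growth is linear above it, can be superlinear at it, and has worst-case order $\varepsilon n^{3/2-(r-1)/d}$ below it. For twist systems and networks with bounded high derivatives, we also bound the error for all times by the population loss, with the optimal exponent.

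## 1 Introduction

Suppose that observed sequences obey $x_{i+1}=\phi(x_i)$, where $x=(p,q)\in\mathbb R^d\times\mathbb R^d$ and $\phi$ is the unknown time-$h$ flow of a Hamiltonian system. GFNN (Chen & Tao, 2021) fits a generating function of $\phi$ and iterates the symplectic map that the fit defines. We study the distance $e_n$ between the predicted and true states after $n$ steps.

For a general predictor, a one-step error $\varepsilon$ can be amplified exponentially. The main theorem of Chen and Tao gives $e_n\le Cn\varepsilon$ for $n\lesssim1/\varepsilon$ when $\phi$ is integrable. Its hypotheses limit its use in two ways.

First, the learned function must be analytic and accurate on a fixed *complex* neighborhood of the data. This forces every derivative of the error to be $O(\varepsilon)$. Training only penalizes the mean square of the first derivatives at real points.

Second, the orbit must start near a Diophantine torus. Degenerate systems may have no such tori. The 2-body problem, which is the first experiment of that paper, is an example.

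We show that finitely many mean-square derivatives suffice, with no arithmetic condition, and we find the critical number.

**Theorem 1 (informal version of Thms. 2–4).** *Let the latent system be analytic and integrable, and let the learned generating function be $\varepsilon$-accurate in $H^r$, where $r>1$ and $r\ne d/2+1$. For most initial conditions and polynomially many steps,*
$$e_n\lesssim\varepsilon\,n^{\max\{1,\ \frac32-\frac{r-1}{d}\}}.$$
*For twist systems the exponent is optimal, and the linear bound fails at $r=d/2+1$. If $r>d/2+2$, the linear bound lasts for $n\lesssim1/\varepsilon$.*

**Summary of contributions:**

- (Guarantee) *The linear law on its full horizon from just over $d/2+2$ real derivatives, including for degenerate systems.*
- (Optimality) *The exact threshold $d/2+1$, the exact growth exponent below it, and the exact order of the exceptional volume.*
- (Loss) *An all-time bound in terms of the population loss, with the optimal exponent (Thm. 5).*

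### 1.1 Related Works and Discussion

Linear error growth for symplectic integrators on Diophantine tori is due to Calvo & Hairer (1995); see also Hairer et al. (2006, Ch. X). Chen & Tao (2021), the closest earlier work, adapted that normal-form argument to learned maps. For periodic problems such as Kepler's, linear growth of integrator error is also classical (see Estep & Stuart, 1995).

In the learning literature, Chen et al. (2022) combine generalization bounds with KAM theory to obtain invariant tori for smooth Hamiltonian networks. Herkert et al. (2026) prove one-step convergence rates for kernel generating functions.

For finitely smooth errors, the standard route to a linear law is KAM theory (Pöschel, 1982; Shang, 2000; Bounemoura, 2020; Koudjinan, 2020). These theorems assume nondegeneracy and *uniform* smallness of many derivatives. Viewing a map as a flow with $d+1$ degrees of freedom, the best of them need more than $2d+2$. Thm. 2 needs about a quarter as many for large $d$, and it constructs no tori. Hölder-class Nekhoroshev estimates (Barbieri et al., 2022) confine the actions only to a fractional power of $\varepsilon$, so they do not give slope $O(\varepsilon)$.

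Several ingredients are borrowed:

- For an *exact* torus translation, it is known that fixing the observable and averaging over the frequency brings out the Sobolev index $d/2$ (see Colzani et al., 2023). Here the frequency changes along the orbit, in response to the observable itself.
- Using invariant volume to discard bad orbits goes back to the averaging theorems of Anosov, Kasuga and Neishtadt (see Lochak & Meunier, 1988).
- We use summation by parts as in the Kusmin–Landau inequality, Marcinkiewicz truncation, and the maximal-function comparison of orbits of Crippa & De Lellis (2008).

## 2 Methods

### 2.1 Integrable Map and Generating Function

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, and let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. The latent system has action-angle variables $(I,\varphi)\in\Omega\times\mathbb T^d$ on a region $\mathcal U$ of phase space. In these variables
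$$\phi(I,\varphi)=(I,\varphi+\omega(I)),\qquad\omega=h\nabla\mathcal H,$$
where $\mathcal H(I)$ is the Hamiltonian. In particular $D\omega$ is symmetric. We say that the system has *twist* if $\det D\omega\not\equiv0$.

Write $\phi(p,q)=(P,Q)$. We assume that $(p,q)\mapsto(q,P)$ is a diffeomorphism $\mathcal U\to\mathcal Z$, with inverse $\iota$, and that
$$p=\partial_qF(q,P),\qquad Q=\partial_PF(q,P),\qquad F=q\cdot P+hS_h.$$
These latent functions and coordinate changes extend analytically to neighborhoods of the closures of their domains, and the coordinate changes remain diffeomorphisms there. Initial conditions lie in $\mathcal D=\mathcal A\times\mathbb T^d$, where $\mathcal A\subset\Omega$ is compact with nonempty interior. The step $h$ is fixed.

### 2.2 Learning and Accuracy

GFNN replaces $S_h$ by a network $S_h^\theta$. Put $\sigma=h(S_h^\theta-S_h)$. The prediction $x_k=(p_k,q_k)$ solves
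$$p_k=\partial_q(F+\sigma)(q_k,p_{k+1}),\qquad q_{k+1}=\partial_P(F+\sigma)(q_k,p_{k+1}),\tag{1}$$
and its error is $e_n=|x_n-\phi^n(x_0)|$. The algorithm does not use the action-angle variables.

The population version of the GFNN loss is $\mathcal L=\mathbb E|\nabla\sigma(q,P)|^2$. We take the data density to be bounded above and below on $\mathcal U$, so that $\mathcal L\asymp\|\nabla\sigma\|_{L^2(\mathcal Z)}^2$.

**Definition 1.** A model is *$(r,\varepsilon)$-accurate* if $\sigma\in C^2$ and
$$\|\nabla\sigma\|_{H^{r-1}(\mathcal Z)}\le\varepsilon,\qquad\|\nabla\sigma\|_{C^1(\mathcal Z)}\le c_0.$$

The small constant $c_0$ depends only on the latent system and $\mathcal D$, and does not shrink with $\varepsilon$. It makes the implicit step (1) well posed. Since $\sigma$ contains the factor $h$, our $n\varepsilon$ corresponds to $nh\varepsilon$ in Chen & Tao (2021).

## 3 Global Error Analysis

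All exceptional sets below are sets of initial conditions $x_0\in\mathcal D$, and they may depend on the model. Each bound on $e_n$ includes the assertion that the prediction exists up to step $n$. The proofs are in the Appendix.

**Theorem 2 (linear growth).** *Let $r>d/2+1$, and let $0<\alpha\le1$ satisfy $\alpha<\frac{2r-2}{d+2}$. Suppose that $D\omega$ has constant rank near $\mathcal A$. There is $C$ such that, for every $(r,\varepsilon)$-accurate model and every $\lambda>0$,*
$$e_n\le\lambda n\varepsilon,\qquad|\omega(I(x_n))-\omega(I(x_0))|\le\lambda\varepsilon\qquad\text{for all }1\le n\le(\lambda\varepsilon)^{-\alpha},$$
*outside a set of volume at most $C/\lambda$.*

*Without the rank assumption, the same holds with $C/\lambda$ replaced by a function of $\lambda$ that tends to $0$ as $\lambda\to\infty$. This function does not depend on $\varepsilon$ or on the model.*

For $r>d/2+2$ one can take $\alpha=1$. The estimate then lasts until $\lambda n\varepsilon=1$, that is, for as long as it is informative.

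The idea of the proof is as follows. The prediction error is essentially the accumulated drift of the frequency. Symplecticity makes this drift a sum of oscillating Fourier modes. We sum each mode by parts against the *initial* frequency, so its small divisor is never differentiated and appears only to the first power. Mode $m$ then carries the factor
$$\frac{|\nabla(m\cdot\omega)|}{\operatorname{dist}(m\cdot\omega,2\pi\mathbb Z)}.$$
This is a logarithmic derivative, so it lies in weak $L^1$ however degenerate $\omega$ is. Adding the $K^d$ modes of size $K$ by Cauchy–Schwarz costs $K^{d/2}$, which produces the threshold.

**Theorem 3 (exact growth below the threshold).** *Let $1<r<d/2+1$, $\beta=\frac32-\frac{r-1}d$, $0<\alpha<\min\{\frac12,1-\frac1r\}$ and $\eta>0$. There are $C,n_0,\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and $n_0\le n\le\varepsilon^{-\alpha}$.*

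*(i) Every $(r,\varepsilon)$-accurate model has $e_n\le C\varepsilon n^\beta$ outside a set of volume $\eta$.*

*(ii) If the system has twist, some analytic $(r,\varepsilon)$-accurate model has $e_n\ge\varepsilon n^\beta/C$ outside a set of volume $\eta$. For all $t\ge0$ this model satisfies*
$$\|\nabla\sigma\|_{H^t}\le C_t\,\varepsilon n^{(t+1-r)/d},\qquad\|\nabla\sigma\|_{C^t}\le C_t\,\varepsilon n^{(t+1-r)/d}\sqrt{\log n}.\tag{2}$$

**Remark 1.** Taking $t=r-1$ in (2) shows that uniform norms do not lower the threshold. Taking $t=0$ gives $e_n\gtrsim\|\nabla\sigma\|_\infty\,n^{3/2}/\sqrt{\log n}$ for most initial conditions. So uniform accuracy of first derivatives on the real domain does not imply linear growth, even for analytic models. The exponent $3/2$ is that of Brouwer's (1937) law for random round-off.

**Theorem 4 (the endpoint and the exceptional volume).** *Suppose that the system has twist.*

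*(i) Let $r=d/2+1$ and $L,\eta>0$. There is $n$ such that, for all small $\varepsilon$, some analytic $(r,\varepsilon)$-accurate model has $e_n\ge Ln\varepsilon$ outside a set of volume $\eta$.*

*(ii) There are an analytic function $\sigma_1$ and $c>0$ with the following property. If $\sigma=\varepsilon\sigma_1$ and $1\le\lambda\le c\varepsilon^{-1/2}$, then $\operatorname{vol}\{e_n>\lambda n\varepsilon\}\ge c/\lambda$ for some $n\le\lambda/c$.*

**Remark 2.** Each lower bound concerns finitely many steps, and tanh networks are dense in every $C^k$ (Hornik et al., 1990). The lower bounds therefore also hold for actual networks, with adjusted constants.

When the model has bounded high derivatives, Thm. 2 can be combined with classical KAM theory.

**Theorem 5 (all times, and the loss).** *Suppose that the system has twist. There is $\bar r_0(d)$ such that the following hold for $\bar r\ge\bar r_0$, $M>0$, $0<\eta<\operatorname{vol}\mathcal D$, and models with $\|\nabla\sigma\|_{H^{\bar r-1}}\le M$.*

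*(i) Let $r>d/2+1$. If the model is $(r,\varepsilon)$-accurate and $\varepsilon$ is small, then $e_n\le Cn\varepsilon$ for all $n\ge1$, outside a set of volume $\eta$.*

*(ii) Let $\varrho_*=\frac12-\frac d{4(\bar r-1)}$. If $0<\varrho<\varrho_*$ and $\mathcal L$ is small, then $e_n\le Cn\mathcal L^{\varrho}$ for all $n\ge1$, outside a set of volume $\eta$. This is false for every $\varrho>\varrho_*$.*

*The constants and smallness thresholds do not depend on the model.*

**Remark 3.** For fixed $n$ and small $\varepsilon$, the counterexamples of Thms. 3 and 4 obey the bound $M$. So in the class of Thm. 5, the all-time linear law holds if and only if $r>d/2+1$. Without such a bound, we do not know whether the horizon in Thm. 2 extends to $1/\varepsilon$ when $d/2+1<r\le d/2+2$.

## 4 Examples

These examples are applications of the theorems. No numerical experiments are reported.

### 4.1 A Degenerate System: the 2-Body Problem

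In the Delaunay actions of the planar problem, $\mathcal H=-1/(2I_1^2)$ and $\omega=(hI_1^{-3},0)$. No torus is Diophantine, and there is no twist. However, $D\omega$ has constant rank one. So Thm. 2 applies away from circular and collision orbits, for $h$ small enough that $F$ exists.

For $r>3$ it gives linear error growth on the full horizon. It also keeps the semi-major axis $I_1^2$ within $O(\lambda\varepsilon)$ of its true value.

### 4.2 Twist Systems with Accurate Second Derivatives

Let $r=2$. For $d=1$, as for a librating pendulum, growth is linear for about $\varepsilon^{-\alpha}$ steps, for any $\alpha<2/3$. For $d=2$ the linear bound fails. For $d\ge3$ the worst-case error has order $\varepsilon n^{3/2-1/d}$.

## A Mathematical Proof

The constants $C,c>0$ may depend on the latent system, on $\mathcal D$, and on the fixed parameters of the statement being proved. They never depend on the model, $\varepsilon$, $\lambda$ or $n$. Write $\langle t\rangle=\operatorname{dist}(t,2\pi\mathbb Z)$. On $\mathcal U$, "dist" is the flat distance in $(I,\varphi)$, which is comparable to the Euclidean distance in $(p,q)$.

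### A.1 Preliminaries

**Localization.** Fix $\ell_0>0$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on the $2\ell_0$-neighborhood of $\mathcal A$. Subtract from $\sigma$ its mean, and multiply it by $\chi\circ I\circ\iota$. Keep the name $\sigma$, and put $s=\sigma\circ\iota^{-1}$, viewed as a function of $(I,\varphi)$. By Poincaré's inequality,
$$\|s\|_{H^r(\mathbb R^d\times\mathbb T^d)}\le C\varepsilon,\qquad\|s\|_{C^2}\le Cc_0.$$

In the coordinates $(p,q)$, with $z=\iota^{-1}(y)$, define
$$\Phi_0(y)=y+(\partial_q\sigma(z),0),\qquad\Phi_1(y)=\phi(y)+(0,\partial_P\sigma(z)).$$
These are compactly supported, $C^1$-small perturbations of the identity and of $\phi$. For small $c_0$ they are therefore diffeomorphisms of $\mathcal U$, with Jacobians in $[1/2,2]$.

Equation (1) says that $x_k=\Phi_0(y_k)$ and $x_{k+1}=\Phi_1(y_k)$, where $y_k=\iota(q_k,p_{k+1})$. So the learned map is $g=\Phi_1\circ\Phi_0^{-1}$. It is generated by $F+\sigma$, hence exact symplectic and volume preserving.

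With or without the cutoff, any solution of (1) has $|y_k-x_k|\le Cc_0$. The cutoff therefore does not alter a prediction whose actions stay within $\ell_0$ of $\mathcal A$. The estimates below ensure this for every orbit about which a claim is made.

Write
$$y_k=(I_k,\varphi_k),\qquad w_k=\omega(I_k),\qquad\rho_k=|\nabla s(y_k)|,\qquad u=-D\omega\,\partial_\varphi s.$$

**Lemma 1.**

*(a) $|x_k-y_k|\le C\rho_k$ and $\operatorname{dist}(y_{k+1},\phi(y_k))\le C(\rho_k+\rho_{k+1})$.*

*(b) $w_n-w_0=\sum_{k<n}u(y_k)+O\big(\rho_0+\rho_n+\sum_{k<n}\rho_k^2\big)$.*

*(c) $\int_{\mathcal U}f(y_k)\,dx_0\le2\int_{\mathcal U}f$ for all measurable $f\ge0$ and all $k$.*

*Proof.* Part (a) follows from the formulas for $\Phi_0$ and $\Phi_1$. Part (c) follows from $y_k=\Phi_0^{-1}g^k(x_0)$.

For (b), let $J$ be one of the actions and $\psi$ its conjugate angle. Taylor's formula gives
$$J(x_{k+1})-J(x_k)=\partial_qJ(\phi(y_k))\cdot\partial_P\sigma-\partial_pJ(y_k)\cdot\partial_q\sigma+O(\rho_k^2).$$
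The field $\partial_\psi$ is the Hamiltonian field of $J$, and $\phi$ preserves it. Along this field, $z=(q(y),p(\phi(y)))$ therefore has velocity $(\partial_pJ(y),-\partial_qJ(\phi(y)))$. So the linear term above equals $-\partial_\psi s(y_k)$.

Both $I(x_k)$ and $I(x_{k+1})$ are within $C\rho_k$ of $I_k$. Hence
$$\omega(I(x_{k+1}))-\omega(I(x_k))=u(y_k)+O(\rho_k^2).$$
Sum over $k$ and use (a) at the two endpoints. ∎

Let $\Delta_n=\operatorname{dist}(y_n,\phi^n(y_0))$. For $n\ge1$ the map $\phi^n$ is $Cn$-Lipschitz, so Lemma 1(a) gives
$$c\Delta_n-C(n\rho_0+\rho_n)\le e_n\le C(\Delta_n+n\rho_0+\rho_n),\tag{3}$$
$$\Delta_n\le C\sum_{k\le n}\rho_k+\sum_{k<n}|w_k-w_0|.\tag{4}$$

**Fourier expansion.** For $K=1,2,4,\dots$, let $s_K$ be the part of $s$ whose Fourier frequencies, in all $2d$ variables, have length in $(K/2,K]$. For $K=1$ use $[0,1]$ instead. Then $\|s_K\|_2\le C\varepsilon K^{-r}$, and
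$$s_K=\sum_{m\in\mathbb Z^d,\ |m|\le K}c_{K,m}(I)e^{im\cdot\varphi}.$$
Tile $\mathbb R^d$ by cubes of side $1/K$, called $K$-cubes.

**Lemma 2.** *There are functions $a=a_{K,m}\ge0$, constant on $K$-cubes, such that both $f=c_{K,m}$ and $f=\nabla c_{K,m}/K$ satisfy*
$$|f(I)|\le a(I),\qquad|f(I)-f(I')|\le K|I-I'|\,(a(I)+a(I')).\tag{5}$$
*Moreover, $\sum_m\|a_{K,m}\|_2^2\le C\varepsilon^2K^{-2r}$ and $\sum_m\|a_{K,m}\|_2\le C\varepsilon K^{d/2-r}$.*

*Proof.* On a $K$-cube $\mathcal Q$, set $a=\sup_{3\mathcal Q}\sum_{j\le2}K^{-j}|\nabla^jc_{K,m}|$. The first inequality in (5) is immediate. The second follows from the mean value theorem if $|I-I'|\le1/K$, and from the first otherwise.

The rescaled Sobolev inequality on each $3\mathcal Q$, followed by Plancherel's theorem, gives
$$\|a\|_2^2\le C\sum_{j\le d+3}K^{-2j}\|\nabla^jc_{K,m}\|_2^2\le C\|c_{K,m}\|_2^2.$$
Parseval's identity in $\varphi$ and Cauchy–Schwarz in $m$ finish the proof. ∎

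**Resonances.** For $I\in\Omega$ let
$$R_m(I)=\frac{|D\omega(I)m|}{\langle m\cdot\omega(I)\rangle}\in[0,\infty],$$
with $R_m=0$ where the numerator vanishes.

**Lemma 3.** *For $|m|\le K$, any $K$-cube $\mathcal Q$ and $t>0$,*
$$\operatorname{vol}\{I\in\mathcal Q\cap\Omega:R_m>t\}\le CK|\mathcal Q|/t.$$
*Consequently, for $L>0$ and $1<\tau\le2$,*
$$\operatorname{vol}\{R_m>L\}\le CK/L,\qquad\int_{\mathcal Q\cap\Omega}\min(R_m,L)^\tau\le C_\tau KL^{\tau-1}|\mathcal Q|.\tag{6}$$

*Proof.* Let $\mathcal F$ be the span of the functions $1,\omega_1,\dots,\omega_d$. We claim that for every nonzero $f\in\mathcal F$ and every measurable $E\subset\overline\Omega$ of sufficiently small diameter $\ell$,
$$\operatorname{vol}\{I\in E:|\nabla f|>t|f|\}\le C\ell^{d-1}/t.\tag{7}$$
By homogeneity we may take $f$ in the unit sphere of $\mathcal F$. By compactness it suffices to work near one pair $(f^*,I^*)$, with $f^*$ in that sphere and $I^*\in\overline\Omega$.

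Since $\Omega$ is connected, $f^*$ has a lowest nonzero homogeneous Taylor term at $I^*$. Choose a basis of unit vectors at which this term does not vanish, and let $v$ be one of them. Apply the Weierstrass preparation theorem to $f(I^*+I'+\xi v)$ in the variable $\xi$, with parameters $I'\perp v$ and $f$. Locally this function is a nonvanishing analytic factor times a monic polynomial in $\xi$ of fixed degree $k$. Hence
$$\frac{|\partial_vf|}{|f|}\le C+\sum_{j=1}^k\frac1{|\xi-\xi_j(I',f)|},$$
where the $\xi_j$ are the complex roots.

For $t\ge C'$, the set $\{|\partial_vf|>ct|f|\}$ thus locally meets each line parallel to $v$ in length at most $C/t$. Fubini's theorem and a sum over the basis give (7). For $t<C'$, (7) follows from $\operatorname{vol}E\le C\ell^d$.

On $\mathcal Q\cap\Omega$ the function $m\cdot\omega$ varies by $O(1)$, so its nearest multiple $2\pi j$ of $2\pi$ takes boundedly many values. Its gradient is $D\omega\,m$. Apply (7) to each $f=m\cdot\omega-2\pi j$, after splitting $\mathcal Q$ into boundedly many pieces if necessary. Since $K^{1-d}=K|\mathcal Q|$, the first assertion follows. Summing it over cubes, and integrating it against $\tau t^{\tau-1}dt$ on $[0,L]$, gives (6). ∎

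### A.2 Proof of Theorem 2

Assume first that $D\omega$ has constant rank near $\mathcal A$. Let $\Pi(I)$ be the orthogonal projection onto the range of $D\omega(I)$. By symmetry, $D\omega=D\omega\,\Pi$. For $I,I'$ close to each other and to $\mathcal A$,
$$|\Pi(I)v|\le C|D\omega(I)v|,\qquad|\Pi(I)-\Pi(I')|\le C|\omega(I)-\omega(I')|.\tag{8}$$
The first bound holds because the nonzero eigenvalues of $D\omega$ stay away from $0$. For the second, the constant rank theorem shows that the local image of $\omega$ is an embedded submanifold. The map $\Pi(I)$ projects onto its tangent space at $\omega(I)$, so it is locally a Lipschitz function of $\omega(I)$.

Given a dyadic $K_0$ and numbers $L_K>0$, put
$$s^>=s-\sum_{K\le K_0}s_K,\qquad T_{K,m}=K+\min(R_m,L_K),$$
$$W_j=\sum_{K\le K_0}\sum_{|m|\le K}K^{j-1}a_{K,m}T_{K,m}\qquad(j=1,2).$$

**Lemma 4.** *There are constants $\kappa>0$ and $C_1\ge1$, independent of $K_0$ and the $L_K$, with the following property. Let $N\ge1$, $0<\delta\le1/N$ and $x_0\in\mathcal D$. Suppose that*

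- *(G1) $R_m(I_0)\le L_K$ whenever $|m|\le K\le K_0$;*
- *(G2) $W_1(I_0)\le\kappa\delta$;*
- *(G3) $\sum_{k\le N}W_2(I_k)\le\kappa$;*
- *(G4) $\sum_{k\le N}|\nabla s^>(y_k)|\le\kappa\delta$.*

*Then $e_n\le C_1n\delta$ and $|\omega(I(x_n))-\omega(I(x_0))|\le C_1\delta$ for $1\le n\le N$.*

*Proof.* The constants $C$ in this proof do not depend on $\kappa$.

*Step 1: all local errors along the orbit are small.* Let $\bar\rho=\max_{k\le N}\rho_k$ and
$$b=\sum_{K\le K_0}\sum_m\big(K|c_{K,m}|+|\nabla c_{K,m}|\big).$$
Then $\rho_k\le b(I_k)+|\nabla s^>(y_k)|$. By (5) and Lemma 1(a), $b\le2W_1$ and
$$|b(I_{k+1})-b(I_k)|\le C\bar\rho\,\big(W_2(I_k)+W_2(I_{k+1})\big)\qquad(k<N).$$
So (G2)–(G4) give $\bar\rho\le3\kappa\delta+C\kappa\bar\rho$. For small $\kappa$ this yields $\bar\rho\le6\kappa\delta$.

In particular $|I_k-I(x_0)|\le CN\bar\rho\le C\kappa$. Thus the cutoff has no effect, and (8) applies along the orbit.

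*Step 2: $|w_n-w_0|\le\delta$ for $n\le N$.* We use induction, so assume this for all indices below $n$. Write $\Pi=\Pi(I_0)$. For $k<n$, (8) gives
$$|D\omega(I_k)(1-\Pi)|=|D\omega(I_k)(\Pi(I_k)-\Pi)|\le C\delta.$$
Combining this with Lemma 1(b), Step 1, (G4) and $N\delta\le1$, we obtain
$$|w_n-w_0|\le C\kappa\delta+\sum_{K\le K_0}\sum_m\Big|\sum_{k<n}Z_k\Big|,\qquad Z_k=c_{K,m}(I_k)e^{im\cdot\varphi_k}D\omega(I_k)\Pi m.\tag{9}$$

Fix $K$ and $m$. Put $a=a_{K,m}$, $\vartheta=m\cdot w_0$ and $Y_k=Z_{k+1}-e^{i\vartheta}Z_k$. For $k\le n-2$, both $|I_{k+1}-I_k|$ and $\operatorname{dist}(\varphi_{k+1},\varphi_k+w_0)$ are at most $C\delta$. So (5) gives
$$|Z_k|\le C|\Pi m|\,a(I_k),\qquad|Y_k|\le C|\Pi m|\,K\delta\,\big(a(I_k)+a(I_{k+1})\big).$$
Summation by parts gives
$$(1-e^{i\vartheta})\sum_{k<n}Z_k=Z_0-e^{i\vartheta}Z_{n-1}+\sum_{k\le n-2}Y_k,$$
and also $|Z_{n-1}|\le|Z_0|+\sum_{k\le n-2}|Y_k|$. This bounds $\langle\vartheta\rangle|\sum Z_k|$. Adding the trivial bound $K\delta|\sum Z_k|\le K\delta\sum|Z_k|$, we get
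$$\Big|\sum_{k<n}Z_k\Big|\le C\Lambda\Big(a(I_0)+K\delta\sum_{k<n}a(I_k)\Big),\qquad\Lambda=\frac{|\Pi m|}{\langle\vartheta\rangle+K\delta}.\tag{10}$$

We bound $\Lambda$ in two ways. By (8) and (G1), $\Lambda\le CR_m(I_0)\le CL_K$. Next, for each $k<n$,
$$|\Pi m|\le C|D\omega(I_k)m|+CK\delta,\qquad\langle m\cdot w_k\rangle\le\langle\vartheta\rangle+K\delta,$$
so $\Lambda\le CR_m(I_k)+C$. Together these give $\Lambda\le CT_{K,m}(I_k)$ for every $k<n$.

Now (9), (10), (G2) and (G3) imply
$$|w_n-w_0|\le C\kappa\delta+CW_1(I_0)+C\delta\sum_{k<n}W_2(I_k)\le C\kappa\delta.$$
For small $\kappa$ this closes the induction. The conclusions follow from (3), (4) and Lemma 1(a). ∎

*Proof of Theorem 2.* Put $\mu=\lambda/C_1$, $\delta=\mu\varepsilon$ and $N=\lfloor(\lambda\varepsilon)^{-\alpha}\rfloor$. We may assume $\mu\ge1$ and $N\ge1$, since otherwise the claim is trivial. Then $N\le N^{1/\alpha}\le1/\delta$.

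Choose $\tau\in(1,2]$ so close to $1$ that $\zeta=(d+1)(1-1/\tau)$ satisfies
$$r>\tfrac d2+1+\zeta,\qquad\alpha\big(\tfrac d2+1+\zeta\big)\le r-1,\qquad r\ne\tfrac d2+2+\zeta.$$
Take $L_K=\mu K^{d+2}$, and let $K_0$ be the least dyadic number with $K_0\ge N^{1/(r-1)}$.

The majorants are constant on $K$-cubes and $\Omega$ is bounded. So (6) and Hölder's inequality give
$$\|a_{K,m}T_{K,m}\|_{L^\tau(\Omega)}\le C\mu^{1-1/\tau}K^{1+\zeta}\|a_{K,m}\|_2.$$
By Lemma 2,
$$\|W_j\|_{L^\tau(\Omega)}\le C\varepsilon\mu^{1-1/\tau}\sum_{K\le K_0}K^{j+d/2+\zeta-r}.$$
For $j=1$ the last sum is bounded. For $j=2$, $N$ times this sum is at most
$$C\max\big\{N,\ N^{(d/2+1+\zeta)/(r-1)}\big\}\le CN^{1/\alpha}\le C/\delta.$$
Thus
$$\|W_1\|_\tau\le C\delta\mu^{-1/\tau},\qquad N\|W_2\|_\tau\le C\mu^{-1/\tau}.\tag{11}$$

Using Lemma 1(c), we now check that each hypothesis of Lemma 4 fails on volume at most $C/\mu$.

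- For (G1), (6) bounds the volume by $C\sum_KK^{d+1}/L_K\le C/\mu$.
- For (G2) and (G3), apply (11), Minkowski's inequality in $k$, and Chebyshev's inequality in $L^\tau$.
- For (G4), the sum has integral at most $CN\varepsilon K_0^{1-r}\le C\delta/\mu$, so Markov's inequality applies.

Lemma 4 now proves the constant-rank statement.

In general, the rank of $D\omega$ is maximal outside the zero set of a nonzero analytic function. That set is closed and null. Keeping the same cutoff, apply the argument above to compact sets $\mathcal A'\subset\mathcal A$ that avoid it. The exceptional volume is then at most
$$\inf_{\mathcal A'}\big\{(2\pi)^d\operatorname{vol}(\mathcal A\setminus\mathcal A')+C(\mathcal A')/\lambda\big\},$$
which tends to $0$ as $\lambda\to\infty$. ∎

**Remark 4.** The proof of Lemma 4 also recovers the pointwise estimate of Chen and Tao for $n\le c/\varepsilon$, with the Diophantine condition read modulo $2\pi$, as is appropriate for a map.

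Under their hypotheses, expand $s$ in the angles only. Use $K=\max(1,|m|)$ and the constant majorants $a=C\varepsilon e^{-c|m|}$. Retain the modes $|m|\le C\log(1/\varepsilon)$, so that $|\nabla s^>|\le\varepsilon^2$. Within distance $c|\log\varepsilon|^{-\nu-1}$ of a $(\gamma,\nu)$-Diophantine torus, every retained $m\ne0$ has $\langle m\cdot w_0\rangle\ge\gamma|m|^{-\nu}/2$. The proof then runs with $\Pi=\mathrm{Id}$, $T=CK^{\nu+1}$ and $\delta=C\varepsilon$, and needs no rank assumption.

### A.3 Proofs of Theorems 3 and 4

Split $u=u^<+u^>$, and suppose that $G\ge0$ satisfies
$$|u^<(y)-u^<(y')|\le\operatorname{dist}(y,y')\,\big(G(y)+G(y')\big).\tag{12}$$
Let $\tilde y_k=\phi^k(y_0)$, and define
$$V_k=\sum_{j<k}u(\tilde y_j),\qquad E_k=\sum_{j<k}V_j,\qquad X=\sum_{k<n}|V_k|,\qquad\Gamma=n\sum_{k<n}\big(G(y_k)+G(\tilde y_k)\big),$$
$$\Xi=n\rho_0+\sum_{k\le n}\rho_k+n\sum_{k<n}\big(\rho_k^2+|u^>(y_k)|+|u^>(\tilde y_k)|\big).$$

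**Lemma 5.** *If $\Gamma\le1/2$ and $X\le1$, then*
$$\max_{k\le n}e_k\le C(X+\Xi),\qquad e_n\ge c|E_n|-C(\Xi+\Gamma X).$$

*Proof.* Let $\bar\Delta=\max_{k\le n}\Delta_k$. By Lemma 1(b) and (12), for $k\le n$,
$$|w_k-w_0-V_k|\le C\rho_k+(C\Xi+\Gamma\bar\Delta)/n.$$
Summing and using Lemma 1(a), we get
$$\operatorname{dist}\big(y_k,\ \tilde y_k+(0,E_k)\big)\le C\Xi+\Gamma\bar\Delta.$$
Hence $\bar\Delta\le2X+C\Xi$. Since $|E_n|\le1<\pi$, we also get $\Delta_n\ge|E_n|-C\Xi-2\Gamma X$. Now apply (3). ∎

Except in Thm. 4(ii), take $u^>=-D\omega\,\partial_\varphi s^>$, where $K_0$ is the least dyadic number with $K_0\ge n^{1/(r-1)}$. Extend $D\omega$ smoothly, with compact support, to $\mathbb R^d$.

The standard maximal-function inequality (see Crippa & De Lellis, 2008) gives (12) with $G$ a constant times the Hardy–Littlewood maximal function of $|\nabla u^<|$. So $\|G\|_2\le C\varepsilon K_0^{\max(2-r,0)}$, and also $\|u^>\|_2\le C\varepsilon/n$. For $n\varepsilon\le1$, Lemma 1(c) gives
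$$\int\Xi\,dx_0\le Cn\varepsilon,\qquad\int\Gamma\,dx_0\le C\varepsilon n^{\max\{2,\,r/(r-1)\}}.\tag{13}$$

In the range of Thm. 3, it follows that $\Xi\le Cn\varepsilon$ and $\Gamma=o(1)$ outside volume $\eta$, uniformly in $n$ as $\varepsilon\to0$. Below we discard finitely many sets, each of volume at most a fixed multiple of $\eta$. Rescaling $\eta$ then gives the stated results.

*Proof of Theorem 3(i).* Put $K_1=n^{1/d}$ and fix $0<\zeta<d+2-2r$. For dyadic $K\le K_1$ let
$$L_K=\eta^{-1}K^{d+1}(K_1/K)^\zeta.$$
Let $\mathcal G$ be the set of actions with $R_m\le L_K$ whenever $|m|\le K\le K_1$. By (6), its complement has volume at most a fixed multiple of $\eta$. For $K>K_1$ put $L_K=nK$.

Let $V_k^K$ be the contribution of $s_K$ to $V_k$, as a function of $y_0$. For $k\le n$ we have $|\sum_{j<k}e^{ij\vartheta}|\le\min(n,\pi/\langle\vartheta\rangle)$. Parseval's identity, (6) and Lemma 2 then give
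$$\|V_k^K\|_{L^2(\mathcal G\times\mathbb T^d)}^2\le C\sum_m\int_\Omega a_{K,m}^2\min(R_m,L_K)^2\le C\varepsilon^2K^{1-2r}L_K.$$
Summing over $K$,
$$\|V_k\|_{L^2(\mathcal G\times\mathbb T^d)}\le C\varepsilon\Big(\sum_{K\le K_1}K^{d/2+1-r}(K_1/K)^{\zeta/2}+\sqrt n\sum_{K>K_1}K^{1-r}\Big)\le C\varepsilon n^{\beta-1}.$$
So $X\le C\varepsilon n^\beta\le C\varepsilon^{1/4}$ outside a further set of volume $\eta$. Lemma 5 and (13) finish the proof. ∎

For the lower bounds, let $\mathcal M$ contain one vector from each pair $\pm m$ with $0<|m|_\infty\le K$. Here $K\ge2$ is any integer. Before localization, take $\sigma=s\circ\iota$ with
$$s=\sum_{m\in\mathcal M}A_m|m|^{-1}\cos(m\cdot\varphi+\psi_m),$$
where $A_m\ge0$ and the phases $\psi_m$ are independent and uniform. This model is analytic, and
$$\|\nabla\sigma\|_{H^t}^2\le C_t\sum A_m^2|m|^{2t},\qquad\|\nabla\sigma\|_{C^1}\le C\sum A_m|m|.\tag{14}$$

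Let $B_n(\vartheta)=\sum_{k<n}\sum_{j<k}e^{ij\vartheta}$. At a point $y_0=(I,\varphi)$ with $\chi(I)=1$,
$$E_n=\sum_{m\in\mathcal M}A_m\frac{D\omega(I)m}{|m|}\operatorname{Im}\Big(e^{i(m\cdot\varphi+\psi_m)}B_n(m\cdot\omega(I))\Big).\tag{15}$$
We use two elementary facts about $B_n$:

- If $n\ge2$ and $\langle\vartheta\rangle\le1/n$, then $|B_n(\vartheta)|\ge cn^2$, by taking real parts.
- If $\langle\vartheta\rangle>0$, then $B_n(\vartheta)/n\to(1-e^{i\vartheta})^{-1}$ as $n\to\infty$.

**Lemma 6.** *Assume twist. Suppose that, outside a set of actions of volume $\eta$, each $I$ has some $m\in\mathcal M$ with $A_m|B_n(m\cdot\omega(I))|\ge b$. Then, with probability at least $3/4$ over the phases, $|E_n|\ge c_\eta b$ outside a set of $x_0\in\mathcal D$ of volume at most a fixed multiple of $\eta$. The constant $c_\eta$ does not depend on $\mathcal M$, the $A_m$, or $n$.*

*Proof.* Work with $y_0$ in the region where $\chi=1$. Discard a set of volume $\eta$ around $\{\det D\omega=0\}$, so that $|D\omega\,v|\ge c_\eta|v|$ on the rest.

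Fix a remaining $y_0$ and its mode $m$, and condition on all other phases. By (15), $E_n=v\sin(\psi_m+\psi')+v'$, where $v,v',\psi'$ are fixed and $|v|\ge c_\eta b$. So $\mathbb P(|E_n|\le t|v|)\le C\sqrt t$.

Take $t=c\eta^2$, and apply Fubini's theorem and Markov's inequality. Lemma 1(c) transfers the volume bound from $y_0$ to $x_0$. ∎

*Proof of Theorem 3(ii).* Let $K=\lceil(2\pi n)^{1/d}\rceil$ and $A_m=c\,\varepsilon K^{1-r-d/2}$. By (14), the Sobolev bound in (2) holds, and $\|\nabla\sigma\|_{H^{r-1}}\le\varepsilon$ for small $c$. Also $\|\nabla\sigma\|_{C^1}\le C\varepsilon n^{3/2}\le C\varepsilon^{1/4}$. So the model is $(r,\varepsilon)$-accurate.

By the pigeonhole principle on $\{0,\dots,K\}^d$, every $I$ has some $m\in\mathcal M$ with $\langle m\cdot\omega(I)\rangle\le2\pi K^{-d}\le1/n$. Lemma 6 therefore applies with
$$b=c\,\varepsilon K^{1-r-d/2}n^2\asymp\varepsilon n^\beta.$$

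The Salem–Zygmund inequality (Kahane, 1985, Ch. 6) gives $\|\nabla s\|_\infty\le C(\log K\sum A_m^2)^{1/2}$ with probability at least $3/4$. Bernstein's inequality then gives the Hölder bound in (2). Fix phases for which this event and that of Lemma 6 both occur.

By Lemma 5, (13) and the bound on $X$ from part (i), outside the discarded sets,
$$e_n\ge c\,\varepsilon n^\beta-Cn\varepsilon-o(1)\,\varepsilon n^\beta.$$
Since $\beta>1$, the claim follows for large $n_0$ and small $\varepsilon_0$. ∎

*Proof of Theorem 4(i).* Let $\Theta(j)=j^{-d}/\log(2j)$ and $A_m=c\,\varepsilon\,\Theta(|m|_\infty)$. The series $\sum_m\Theta(|m|_\infty)^2|m|^d$ converges. So (14) gives $\|\nabla\sigma\|_{H^{d/2}}\le\varepsilon$, with $c$ independent of $K$.

The Khintchine–Groshev theorem (Sprindžuk, 1979) states that if $f>0$ decreases and $\sum_jj^{d-1}f(j)=\infty$, then almost every $w\in\mathbb R^d$ has infinitely many $m$ with $\langle m\cdot w\rangle<f(|m|_\infty)$. Apply it to $f=\Theta/(2L')$, where $L'$ is arbitrary. By twist, preimages of null sets under $\omega$ are null. So almost every $I$ has some $m$ with
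$$0<\langle m\cdot\omega(I)\rangle<\Theta(|m|_\infty)/(2L').$$

Choose first $K$ and then $n$ large. By the limit of $B_n/n$, the hypothesis of Lemma 6 holds with $b=cL'n\varepsilon$. Fix phases for which its conclusion holds.

With $K$ and $n$ fixed, let $\varepsilon\to0$. The model is then $(r,\varepsilon)$-accurate, and $X=O(\varepsilon)$. By (13), outside volume $\eta$ we have $\Gamma=O(\varepsilon)$ and $\Xi\le Cn\varepsilon$. Lemma 5 gives
$$e_n\ge(cL'-C-o(1))\,n\varepsilon,$$
with $c$ and $C$ independent of $L'$. Take $L'$ large. ∎

*Proof of Theorem 4(ii).* The map $\omega$ is a diffeomorphism on some ball in the interior of $\mathcal A$, and the image of that ball meets $2\pi\mathbb Q^d$. So there are $I^*$ in the ball and $m\ne0$ with $m\cdot\omega(I^*)\in2\pi\mathbb Z$. The actions near $I^*$ with $\langle m\cdot\omega\rangle\le1/n$ have volume at least $c/n$.

Take $s=\varepsilon\cos(m\cdot\varphi)$. By (15), $|E_n|\ge c\,\varepsilon n^2$ on half of each corresponding torus. For small $\varepsilon$, $\Phi_0$ maps this set into $\mathcal D$ and reduces its volume by at most a factor of $2$.

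Use Lemma 5 with $u^>=0$ and $G=C\varepsilon$. For $n\le c\varepsilon^{-1/2}$ we have, at every point, $\Xi\le Cn\varepsilon$ and $\Gamma,X\le Cn^2\varepsilon$. Hence $e_n\ge c'\varepsilon n^2$ on a set of volume $c'/n$, whenever $C'\le n\le c'\varepsilon^{-1/2}$. Take $n=\lceil C''\lambda\rceil$ with $C''$ large. ∎

### A.4 Proof of Theorem 5

We use the following consequence of the finitely differentiable KAM theorem for maps (Shang, 2000, following Pöschel, 1982).

> There are $k_*$ and $\nu$, depending only on $d$, with the following property. Let $\omega$ be a diffeomorphism on a small closed ball $B\subset\Omega$, and let $\eta>0$. There are $\gamma,C>0$ such that, if $g$ is exact symplectic and $\mu=\|g-\phi\|_{C^{k_*}}\le1/C$, then all but volume $\eta$ of $B\times\mathbb T^d$ lies on invariant tori $\Psi(\mathbb T^d)$ satisfying
> $$g(\Psi(\vartheta))=\Psi(\vartheta+w),\qquad\langle m\cdot w\rangle\ge\gamma|m|^{-\nu}\ \ (m\ne0),\qquad\operatorname{Lip}(I\circ\Psi)\le C\mu.$$

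*Proof of (i).* By twist, finitely many such balls cover $\mathcal A$ up to an arbitrarily small volume. Put $\zeta=1/(4(d+\nu))$. Choose $\bar r_0\ge5d+2$ so large that Sobolev embedding and interpolation between $L^2$ and $H^{\bar r-1}$ give $\mu\le C\varepsilon^{1-\zeta}$.

On each KAM torus, $n_1\ge Ct^{-d-\nu}$ consecutive rotations by $w$ are $t$-dense. To see this, take a smooth bump $f\ge0$ of mean $1$, supported in any given ball of radius $t$. Its average along these rotations differs from $1$ by at most
$$\frac C{n_1}\sum_{m\ne0}|\hat f(m)|\,|m|^\nu\le\frac{Ct^{-d-\nu}}{n_1},$$
so the average is positive.

Take $t=\varepsilon^\zeta$ and $n_1=\lceil C\varepsilon^{-1/4}\rceil$. Every action $I(x_k)$, $k\ge0$, is then within $C\mu t\le C\varepsilon$ of some $I(x_j)$ with $j\le n_1$. It is also within $C\mu$ of $I(x_0)$, so the cutoff has no effect.

Since $\frac{2r-2}{d+2}>\frac13$, Thm. 2 applies with $\alpha=1/3$ and a large fixed $\lambda$. For small $\varepsilon$ its horizon exceeds $n_1$. So, outside a set of arbitrarily small prescribed volume,
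$$|\omega(I(x_k))-\omega(I(x_0))|\le C\varepsilon\qquad\text{for all }k\ge0.$$
Hence $|w_k-w_0|\le C(\varepsilon+\rho_0+\rho_k)$.

The maximal ergodic theorem for $g$ gives $\sum_{k\le n}\rho_k\le C(n+1)\varepsilon$ for all $n\ge0$, outside another such set. Now (3) and (4) prove (i). ∎

*Proof of (ii).* For $0<\varrho<\varrho_*$, define $r$ by $2\varrho=1-\frac{r-1}{\bar r-1}$. Then $d/2+1<r<\bar r$, and interpolation gives $\|\nabla\sigma\|_{H^{r-1}}\le C\mathcal L^\varrho$. Interpolation and Sobolev embedding also give $\|\nabla\sigma\|_{C^1}\le c_0$ for small $\mathcal L$. So (i) applies.

For optimality, use Thm. 3(ii) with $r=4/3$, $\alpha=1/5$ and $\varepsilon=c\,n^{-(\bar r-r)/d}$. Because $\bar r\ge5d+2$, we have $n\le\varepsilon^{-\alpha}$. By (2), for small $c$,
$$\|\nabla\sigma\|_{H^{\bar r-1}}\le M,\qquad\mathcal L\le Cn^{-2(\bar r-1)/d}.$$
Outside a set of any prescribed positive volume,
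$$e_n/n\ge c\,n^{1/2-(\bar r-1)/d}\ge c\,\mathcal L^{\varrho_*}.$$
As $n\to\infty$ we have $\mathcal L\to0$, so the bound in (ii) cannot hold with $\varrho>\varrho_*$. ∎
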